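# A note on a pathwise convergence proof for the SDDP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Barty's convergence theorem for the Stochastic Dual Dynamic Programming (SDDP) algorithm. The setting is a convex control problem with bounded, stagewise independent noise, discrete or not. We assume continuous data, compact control sets, relatively complete recourse, and costs strictly convex in the control. At each stage, either the slopes of the cuts stay bounded or the domain of the Bellman function is locally simplicial. Then, almost surely, the approximate Bellman functions, the policies and the state distributions converge, and the limit functions satisfy the dynamic programming equation on the support of the limit state distribution. The proof treats the iteration index as a parameter in a compact space. Its only probabilistic ingredient is that an i.i.d. sequence accumulates at every point of its support. Two examples show that the equation can fail off the support, and that the condition on slopes or domains cannot be dropped.

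**Keywords** Dynamic programming, cutting planes, epi-convergence, convergence of distributions

**Mathematics Subject Classification** 90C15 · 90C39

## 1 Introduction

The SDDP algorithm of Pereira and Pinto [11] approximates convex Bellman functions from below. It simulates the current policy along a random scenario and adds a cut at each visited state. For finitely supported noise, convergence was proved in [12] for linear problems and in [7] for convex ones. Barty [2] considered arbitrary bounded noise and costs strictly convex in the control. His Theorem 1 describes the limit of the functions, of the policies and of the state distributions. Its proof combines Michael's selection theorem, the calculus of epi-limits, an identity between policy-dependent norms obtained by conditioning, and an induction on weak limits.

General noise has since been treated in other ways. Bet and Fischer [5] prove convergence of the initial value for a related scheme. For Lipschitz cuts, Forcier and Leclère [6] obtain complexity bounds by counting saturated points. Leclère [10] obtains bounds polynomial in the horizon by writing the optimality gap as a conditional expectation of residuals and charging these to a bounded potential. These bounds concern the optimality gap, and they do not require strict convexity.

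We prove Barty's theorem without conditional expectations, selection theorems, coverings or potentials. Strict convexity forces the map from scenarios to trajectories to converge uniformly, *whatever scenarios are drawn*. The cluster points of the visited states can therefore be read off from those of the draws, which are i.i.d. It only remains to pass to the limit in the exactness of the cuts. This last step goes back to Kelley [9]. The closest earlier argument is that of Akian, Chancelier and Tran [1], who use it for deterministic multistage problems, together with monotone limits and the recurrence of random trial points. The use of locally simplicial domains is Barty's.

Two points about the statement need care.

- Theorem 1 of [2] is printed with the limit equation holding "on $\mathrm{dom}(V_t^*)$". The abstract of [2], and its Corollary 1, from which the theorem is deduced, understand this almost everywhere for the limit state distribution. We prove the equation at every point of the support of that distribution. On the whole domain it is false (Example 1).
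- The same corollary assumes compact, locally simplicial domains, although the theorem does not repeat this hypothesis. Our Assumption 3 is weaker, and it cannot be omitted (Example 2).

Section 2 gives the framework and Section 3 the algorithm. Section 4 contains the proof and the examples, and Section 5 discusses the result.

## 2 General framework

We write $\mathrm{dom}(V)=\{V<+\infty\}$, and $\delta_F$ for the function equal to $0$ on $F$ and to $+\infty$ elsewhere. The support of a probability distribution is the smallest closed set of mass one.

A sequence of functions $h^k$ *epi-converges* to $h$ if, at every $u$, we have $\liminf h^k(u^k)\ge h(u)$ for all sequences $u^k\to u$, and $h^k(u^k)\to h(u)$ for at least one of them [14, Proposition 7.2].

A correspondence $M$ from a metric space to $\mathbb R^p$, with nonempty values, is *continuous* if the following holds whenever $z_n\to z$. Every point of $M(z)$ is the limit of a sequence $u_n\in M(z_n)$, and every cluster point of any sequence $u_n\in M(z_n)$ lies in $M(z)$.

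A set is *locally simplicial* if, near each of its points, it coincides with a finite union of simplices contained in it. Polyhedra are examples. We use two textbook facts about convex functions.

**Proposition 1** ([13, Theorems 10.2 and 10.7])

1. *A convex function on $\mathbb R^n$ is upper semicontinuous relative to any locally simplicial subset of its domain.*
2. *Let $E$ be a compact metric space. A function $\mathbb R^n\times E\to\mathbb R$ that is convex in its first argument and continuous in its second is jointly continuous.*

We also need a special case of Berge's maximum theorem [3]. We prove it by a standard convexity argument, found for instance in [8].

**Lemma 1** *Let $M$ be a continuous correspondence with nonempty compact convex values. Let $g(z,u)$ be real-valued and continuous on the graph of $M$, and strictly convex in $u$. Then $g(z,\cdot)$ has a unique minimizer $\pi(z)$ on $M(z)$, and $\pi$ is continuous.*

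*Proof* Compactness gives existence and strict convexity gives uniqueness. Suppose that $z_n\to z$ and $|\pi(z_n)-\pi(z)|\ge\varepsilon>0$ for all $n$. Choose $v_n\in M(z_n)$ with $v_n\to\pi(z)$. For large $n$, the segment $[v_n,\pi(z_n)]\subset M(z_n)$ contains a point $u_n$ at distance $\varepsilon$ from $\pi(z)$, and $g(z_n,u_n)\le g(z_n,v_n)$ by convexity. A cluster point $u$ of $(u_n)$ satisfies $u\in M(z)$, $u\neq\pi(z)$ and $g(z,u)\le g(z,\pi(z))$. This contradicts uniqueness. ∎

### 2.1 Optimization model

The noises $\xi_0,\dots,\xi_{T-1}$ are independent bounded random vectors. Their supports $\Xi_t$ are compact, and we call the points $\mathbf w=(w_0,\dots,w_{T-1})$ of $\Xi:=\Xi_0\times\dots\times\Xi_{T-1}$ *scenarios*.

In state $x\in\mathbb R^d$ at time $t$, one observes $\xi_t=w$ and chooses a control $u$ in
$$M_t(x,w):=\{u\in\mathbb R^p\mid (x,u)\in U_t(w)\},$$
where $U_t(w)$ is compact and convex. One pays $c_t(x,u,w)\in\mathbb R$ and moves to $f_t(x,u,w)$. The final cost is a convex function $\Phi_T:\mathbb R^d\to\mathbb R$, and the aim is to minimize the expected total cost. The Bellman functions satisfy $V_T^*=\Phi_T$ and $V_t^*=\Gamma_t(V_{t+1}^*)$ (see [4]), where
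$$\Gamma_t(V)(x):=\mathbb E\Big[\inf_{u\in M_t(x,\xi_t)}c_t(x,u,\xi_t)+V\big(f_t(x,u,\xi_t)\big)\Big].\tag{1}$$
We put $K_t:=\mathrm{dom}(V_t^*)$ and fix an initial state $x_0\in K_0$.

**Assumption 1** *For every $t<T$:*

1. *$c_t$ is convex in $(x,u)$ and strictly convex in $u$, $f_t$ is affine in $(x,u)$, and both are continuous in $w\in\Xi_t$;*
2. *$M_t$ is continuous with nonempty values on $K_t\times\Xi_t$;*
3. *$f_t(x,u,w)\in K_{t+1}$ whenever $(x,w)\in K_t\times\Xi_t$ and $u\in M_t(x,w)$.*

These are the hypotheses of [2, Assumption 1 and Remark 1] that we need, in the form in which they are used there.

By Proposition 1, $c_t$ and $f_t$ are jointly continuous. Let $V$ be a convex function that is finite and continuous on $K_{t+1}$. By Lemma 1, the infimum in (1) is attained at a single point and is continuous on $K_t\times\Xi_t$. Hence $\Gamma_t(V)$ is well defined and finite on $K_t$. By item 3, $\Gamma_t$ is monotone: if $V\le V'$ on $K_{t+1}$, then $\Gamma_t(V)\le\Gamma_t(V')$ on $K_t$.

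## 3 The SDDP algorithm

A *cut* of $\Gamma_t(V)$ at $y\in K_t$ is an affine function that equals $\Gamma_t(V)$ at $y$ and lies below it on $K_t$. Any subgradient at $y$ provides one. As in [2], we assume that the cuts requested below exist.

Given approximations $V_t^k$, define for $(x,w)\in K_t\times\Xi_t$
$$g_t^k(x,u,w):=c_t(x,u,w)+V_{t+1}^k\big(f_t(x,u,w)\big)+\delta_{M_t(x,w)}(u),\qquad \pi_t^k(x,w):=\arg\min_u g_t^k(x,u,w).\tag{2}$$
The trajectory of the policy $\pi^k$ along a scenario $\mathbf w\in\Xi$ is
$$\chi_0^k(\mathbf w):=x_0,\qquad \chi_{t+1}^k(\mathbf w):=f_t\big(\chi_t^k(\mathbf w),\,\pi_t^k(\chi_t^k(\mathbf w),w_t),\,w_t\big).\tag{3}$$
By Assumption 1, $\chi_t^k(\mathbf w)\in K_t$. The following variant of SDDP is called SDDP-RIMA in [2].

**Algorithm 1** Set $V_T^k:=\Phi_T$ for all $k$. For $t=T-1,\dots,0$, let $V_t^0$ be a cut of $\Gamma_t(V_{t+1}^0)$ at some point of $K_t$. Then, for $k=0,1,\dots$:

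- *Simulation.* Draw a scenario $W^{k+1}$ and put $X_t^{k+1}:=\chi_t^k(W^{k+1})$.
- *Update.* For each $t<T$, let $V_t^{k+1}$ be the maximum of $V_t^k$ and a cut of $\Gamma_t(V_{t+1}^k)$ at $X_t^{k+1}$. Denote the slope of this cut by $\rho_t^{k+1}$.

**Assumption 2** *The draws $W^1,W^2,\dots$ are i.i.d., and their distribution $\mu_W$ has support $\Xi$.*

This holds when, as in [2], $\mu_W$ and the distribution of $\xi$ have the same null sets. The *state distribution* $\mu_t^k$ is the image of $\mu_W$ under $\chi_t^k$.

## 4 Convergence analysis

We fix a run of the algorithm and show that everything it computes is continuous in the iteration index, up to and including the limit. This part is deterministic. Randomness enters only in the last step of Theorem 1.

**Assumption 3** *For each $t<T$, either $\sup_k|\rho_t^k|<\infty$ or $K_t$ is locally simplicial.*

The bound on the slopes may depend on the run.

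Put $V_t^\sharp:=\sup_k V_t^k$. This function is convex, and only its values on $K_t$ will matter. We regard $\sharp$ as the point at infinity of $\mathbb N$. Thus $\overline{\mathbb N}:=\mathbb N\cup\{\sharp\}$ is a compact metric space, a copy of $\{2^{-k}\mid k\in\mathbb N\}\cup\{0\}$.

**Proposition 2** *Under Assumptions 1 and 3, for $k\in\mathbb N$ and $t<T$,*
$$V_t^k\le\Gamma_t(V_{t+1}^k)\le V_t^*\quad\text{on }K_t.\tag{4}$$
*For every $t\le T$, the map $(k,x)\mapsto V_t^k(x)$ is finite and continuous on $\overline{\mathbb N}\times K_t$.*

*Proof* Each cut making up $V_t^k$ lies below $\Gamma_t(V_{t+1}^j)$ for some $j\le k$, hence below $\Gamma_t(V_{t+1}^k)$ by monotonicity. This gives the first inequality. The second follows by backward induction from $V_T^k=V_T^*$.

In particular $V_t^\sharp$ is finite on $K_t$. It is also upper semicontinuous relative to $K_t$. Indeed, it is Lipschitz if the slopes are bounded, Proposition 1 applies if $K_t$ is locally simplicial, and $V_T^\sharp=\Phi_T$ is continuous.

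Each finite $k$ is isolated and $V_t^k$ is continuous, so it suffices to consider a sequence $(k_n,y_n)\to(\sharp,y)$ in $\overline{\mathbb N}\times K_t$. For fixed $m\in\mathbb N$ and large $n$ we have $V_t^m\le V_t^{k_n}\le V_t^\sharp$. Therefore
$$V_t^m(y)\le\liminf_n V_t^{k_n}(y_n)\le\limsup_n V_t^{k_n}(y_n)\le V_t^\sharp(y).$$
Letting $m\to\infty$ ends the proof. ∎

### 4.1 Policies and trajectories

We define $g_t^\sharp$, $\pi_t^\sharp$, $\chi_t^\sharp$ and $\mu_t^\sharp$ as in Section 3, with $k=\sharp$.

**Proposition 3** *Under Assumptions 1 and 3, the maps*
$$(k,x,w)\mapsto\pi_t^k(x,w),\qquad (k,x)\mapsto\Gamma_t(V_{t+1}^k)(x),\qquad (k,\mathbf w)\mapsto\chi_t^k(\mathbf w)$$
*are well defined and continuous for $k\in\overline{\mathbb N}$, $x\in K_t$, $w\in\Xi_t$ and $\mathbf w\in\Xi$.*

*Proof* By Proposition 2, $g_t^k(x,u,w)$ is jointly continuous in $(k,x,u,w)$ on the set where $u\in M_t(x,w)$. It is strictly convex in $u$ there. Lemma 1 with $z=(k,x,w)$ gives the claim for the first map.

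The minimum value $g_t^k(x,\pi_t^k(x,w),w)$ is then continuous. The second map is its integral over the compact set $\Xi_t$, so it is continuous by dominated convergence. By (3), the third map is a composition of continuous maps. ∎

We can now prove the main result.

**Theorem 1** *Under Assumptions 1–3, almost surely, the following hold for every $t<T$.*

1. *$V_t^k$ converges to $V_t^\sharp$ on $K_t$, uniformly on compact subsets.*
2. *For every $(x,w)\in K_t\times\Xi_t$, the sequence $g_t^k(x,\cdot,w)$ epi-converges to $g_t^\sharp(x,\cdot,w)$. The minimizers $\pi_t^k$ converge to $\pi_t^\sharp$, uniformly on compact subsets of $K_t\times\Xi_t$.*
3. *$\mu_t^k$ converges weakly to $\mu_t^\sharp$. This also holds for $t=T$.*
4. *$V_t^\sharp=\Gamma_t(V_{t+1}^\sharp)$ at every point of the support $S_t$ of $\mu_t^\sharp$, hence $\mu_t^\sharp$-almost everywhere on $K_t$.*

*Proof* A continuous function on a compact space $\overline{\mathbb N}\times C$ is uniformly continuous. Propositions 2 and 3 therefore give item 1, the convergence of the minimizers, and the uniform convergence of $\chi_t^k$ to $\chi_t^\sharp$ on $\Xi$. For bounded continuous $\varphi$, it follows that $\int\varphi\circ\chi_t^k\,d\mu_W\to\int\varphi\circ\chi_t^\sharp\,d\mu_W$. This is item 3.

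The functions $h^k:=g_t^k(x,\cdot,w)$ are lower semicontinuous and increase pointwise to $h^\sharp$. If $u^k\to u$, then $\liminf h^k(u^k)\ge h^m(u)$ for every $m$, so $\liminf h^k(u^k)\ge h^\sharp(u)$. Along the constant sequence, $h^k(u)\to h^\sharp(u)$. This completes item 2.

By Assumption 2, every nonempty open subset of $\Xi$ has positive probability, so it is almost surely visited by infinitely many draws. Using a countable base of $\Xi$, we obtain that almost surely
$$\text{every scenario in }\Xi\text{ is a cluster point of }(W^k).\tag{5}$$
Fix such a run. Since $\chi_t^\sharp$ is continuous on the compact support $\Xi$ of $\mu_W$, we have $S_t=\chi_t^\sharp(\Xi)$.

Let $x=\chi_t^\sharp(\mathbf w)\in S_t$, and take a subsequence along which $W^{k+1}\to\mathbf w$. By Proposition 3, $X_t^{k+1}=\chi_t^k(W^{k+1})\to x$ along this subsequence. The exactness of the new cut and (4) give
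$$\Gamma_t(V_{t+1}^k)(X_t^{k+1})\;\le\;V_t^{k+1}(X_t^{k+1})\;\le\;\Gamma_t(V_{t+1}^{k+1})(X_t^{k+1}).\tag{6}$$
By Propositions 2 and 3, the middle term tends to $V_t^\sharp(x)$ and both outer terms tend to $\Gamma_t(V_{t+1}^\sharp)(x)$. This proves item 4. ∎

The optimality of the limit, announced in the abstract of [2], follows at once. Let $g_t^*$ be defined by (2) with $V_{t+1}^*$ in place of $V_{t+1}^k$.

**Corollary 1** *Under Assumptions 1–3, almost surely, $V_t^\sharp=V_t^*$ on $S_t$ for all $t\le T$. For $t<T$ and $(x,w)\in S_t\times\Xi_t$, the control $\pi_t^\sharp(x,w)$ is the unique minimizer of $g_t^*(x,\cdot,w)$. Thus $V_0^k(x_0)\to V_0^*(x_0)$, and $\pi^\sharp$ is optimal from $x_0$.*

*Proof* We use backward induction from $V_T^\sharp=V_T^*$. Let $(x,w)\in S_t\times\Xi_t$ and $\bar u:=\pi_t^\sharp(x,w)$. Since $\Xi$ is a product and $\chi_t^\sharp$ does not depend on $w_t$, we have $f_t(x,\bar u,w)\in S_{t+1}$. The induction hypothesis and (4) give, for all $u\ne\bar u$,
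$$g_t^*(x,\bar u,w)=g_t^\sharp(x,\bar u,w)<g_t^\sharp(x,u,w)\le g_t^*(x,u,w).$$
So the two functions have the same unique minimizer and the same minimum. Integrating in $w$ and using Theorem 1 yields $V_t^*(x)=\Gamma_t(V_{t+1}^\sharp)(x)=V_t^\sharp(x)$. Finally, $S_0=\{x_0\}$ and the trajectories of $\pi^\sharp$ remain in the sets $S_t$. ∎

**Remark 1** The pointwise assertions in items 1 and 2 of Theorem 1 need only Assumption 1. The proofs of (4) and of epi-convergence used nothing else. As for the minimizers, they lie in the compact set $M_t(x,w)$. By the liminf inequality, any cluster point $u$ satisfies $h^\sharp(u)\le\lim_k\min h^k\le\inf h^\sharp$. Hence $u$ is the minimizer of $h^\sharp$, which is unique by strict convexity.

The next two examples satisfy Assumptions 1 and 2, both here and in [2].

**Example 1** *The set $S_t$ cannot be replaced by $K_t$ in item 4.* Take $d=p=1$, $U_t=[-1,1]^2$, $c_t=x^2+u^2$, $f_t=u$, $\Phi_T=0$ and $x_0=0$. Take the initial cuts at $0$.

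On $K_t=[-1,1]$ we have $\Gamma_t(0)(x)=x^2$, and the only cut of this function at $0$ is the zero function. By induction, every $V_t^k$, every control and every visited state is zero. Both alternatives of Assumption 3 hold. Yet $V_t^\sharp(x)=0$ and $\Gamma_t(V_{t+1}^\sharp)(x)=x^2$ agree only on $S_t=\{0\}$.

**Example 2** *Assumption 3 cannot be omitted.* Let $D\subset\mathbb R^2$ be the closed unit disc and $C$ its boundary. Take $T=2$, $x_0\in C$, $\xi_t$ uniform on $C$, $W^k$ distributed as $\xi$, and
$$U_t=D\times[-1,1],\qquad c_t=|x|^2+u^2,\qquad f_t=\langle x,x_0\rangle\,w,\qquad \Phi_2=0.$$
Then $K_0=K_1=D$, $X_1^k=W_0^k$, and $\mu_1^\sharp$ is uniform on $C$. Cuts always exist, because each $\Gamma_t(V_{t+1}^k)$ agrees on $D$ with a finite convex function on $\mathbb R^2$.

We have $\Gamma_1(\Phi_2)=|\cdot|^2+\delta_D$. Take the initial cut at $0$, so that $V_1^0=0$. At $y\in C$, every $\lambda y$ with $\lambda\ge2$ is a subgradient, so we may choose $\rho_1^k=2\cdot4^k\,W_0^k$ for $k\ge1$. On $C$ the $k$th cut equals $1-4^k|x-W_0^k|^2$. It is positive only on an arc of $\mu_1^\sharp$-measure at most $2^{-k-1}$. These measures sum to at most $1/2$. Hence $V_1^\sharp=0\neq1=\Gamma_1(\Phi_2)$ on a set of $\mu_1^\sharp$-measure at least $1/2$.

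## 5 Conclusion

Under Assumptions 1 and 3, the convergence of the functions, the policies and the state distributions is a single fact, continuity at $k=\sharp$, and it holds for every sequence of scenarios. The dynamic programming equation on $S_t$ is the limit of (6), and it requires only property (5). Theorem 1 and Corollary 1 therefore remain true for deterministic or dependent draws that satisfy (5), with $\mu_W$ any distribution of support $\Xi$. The choice of subgradients need not be measurable. The same proof covers the usual backward pass, which cuts $\Gamma_t(V_{t+1}^{k+1})$ instead of $\Gamma_t(V_{t+1}^k)$, since (4) and (6) still hold. The argument relies on strict convexity and gives no rate of convergence; for rates with Lipschitz cuts, see [6,10].
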